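# Robust MPC with One Unknown Parameter and Additive Disturbance: Arbitrary Regions of Attraction and Unbounded Conservatism

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how conservative a tractable robust Model Predictive Controller (MPC) must be for a constrained linear system with both a constant model mismatch and an additive disturbance. In our setting one unknown scalar enters the state matrix, the input matrix is known, all sets are boxes, and the state dimension is unrestricted.

We prove that a slice of the exact region of attraction can approximate any compact set to any accuracy. We also prove that two cases are NP-hard to tell apart. In the first, a static linear gain satisfies the constraints forever. In the second, no causal controller satisfies them, even after the mismatch and the disturbance are divided by a factor $\Gamma$ and the constraints are multiplied by $\Gamma$. The factor can be exponential in the dimension, and it can be a power of the dimension when the data are polynomially bounded. If the parameter is allowed to vary in time, a polynomial factor is attainable in polynomial time.

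## 1 Introduction

Robust MPC keeps states and inputs within bounds when the prediction model is inexact. Designs are usually compared by the size of their region of attraction (ROA) and by their computational cost.

For a known linear model with an additive disturbance, there is a good compromise between the two. Affine state feedback can be reparametrized as affine disturbance feedback, and a convex program finds the best such policy [2, 3].

When the system matrices are also uncertain, tractable designs rest on sufficient conditions. Examples use ellipsoids [4], tubes [5], system level synthesis [6, 7], closed-loop tightenings [8] and online identification [9]. Bujarbaruah et al. [1] treat constant unknown matrices, move the expensive bounds offline, and solve a convex program online. Their Remark 2 uses time invariance to reduce conservatism without enumerating scenario sequences. Behind this line of work is one question: can a tractable scheme be guaranteed to come within some factor of the best controller, or at least of the best affine policy?

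Existing hardness results do not answer it. Those for robustness analysis [10, 11] and for adjustable robust optimization [3] use a growing number of uncertain parameters. Those for static gains [12–14], and the obstructions to convexifying sets of gains in [15], concern a prescribed controller structure. They leave open that a more general controller is easier to find. The result of [16] concerns exact verification of an invariant set for a known plant.

We show that the answer is negative already for one parameter. Our contributions are as follows.

- We embed any system of quadratic equations in a plant with one unknown parameter (Theorems 1 and 2). A solution yields a safe static gain. Any safe causal controller yields an approximate solution, even for a greatly relaxed problem.
- Unless P = NP, no polynomial-time design has conservatism bounded by any factor $2^{\mathrm{poly}}$ of the dimensions and horizon, even relative to static gains (Theorem 3). Unlimited offline computation does not help unless NP ⊆ P/poly.
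- Slices of the exact ROA approximate arbitrary compact sets (Theorem 4). Without any complexity assumption, a convex MPC of any size can miss all but one of $2^n$ initial states that static gains handle, for a plant with $O(n^2)$ states (Corollary 2).

The mechanism is the dual effect of control [17]: decisions determine what is later learned about the plant. Information as a source of intractability is familiar from decentralized control [18]. We borrow the two-plant indistinguishability argument from worst-case identification [19], and the reduction of polynomials to products from the proofs of Mnëv's universality theorem [20].

### Notation

A *box* is a set $\{x:|x_i|\le \bar x_i\}$ with positive half-widths $\bar x_i$. The norm $\|\cdot\|$ is the maximum norm, and $\operatorname{dist}$ is the associated distance. The norm of a linear form is the sum of the absolute values of its coefficients. A superscript $+$ denotes the next time step.

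## 2 Problem Formulation

Consider
$$
x_{t+1}=(\bar A+\theta\Delta)x_t+Bu_t+w_t,\qquad |\theta|\le1,\quad w_t\in\mathbb W, \tag{1}
$$
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The state is measured, and the scalar $\theta$ is constant and unknown. The constraints are $x_t\in\mathcal X$ and $u_t\in\mathcal U$, and $\mathbb W,\mathcal X,\mathcal U$ are boxes. This is the model of [1] with $\mathcal P_A=\operatorname{conv}(-\Delta,\Delta)$ and $\mathcal P_B=\{0\}$.

**Definition 1 (Regular instance).** An instance is *regular* if it comes with a gain $K_0$ and a box $\mathcal X_f\subseteq\mathcal X$ such that:

- $\bar A+\theta\Delta+BK_0$ is nilpotent for every $\theta$;
- $K_0\mathcal X_f\subseteq\mathcal U$;
- $(\bar A+\theta\Delta+BK_0)\mathcal X_f+\mathbb W\subseteq\mathcal X_f$ for all $|\theta|\le1$.

A regular instance satisfies Assumptions 1 and 2 of [1] and has an explicit robust invariant terminal set. Our results therefore do not come from a lack of terminal ingredients.

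**Definition 2 (Easy states).** A state $x_0$ belongs to $\mathcal E_N$ if both of the following hold for all admissible $\theta$ and $w$.

- Some static feedback $u=Kx$ with nilpotent closed loop satisfies the constraints from $x_0$ for all time.
- Some feedback $u_t=K_tx_t$ satisfies the constraints and reaches $\mathcal X_f$ at time $N$.

The gains may depend on $x_0$. At an easy state, the robust optimal control problem (5) of [1] is feasible with a linear policy.

**Definition 3 (Relaxed problem).** For $\Gamma\ge1$, the *$\Gamma$-relaxed problem* has
$$
|\theta|\le 1/\Gamma,\qquad w_t\in\mathbb W/\Gamma,\qquad x_t\in\Gamma\mathcal X,\qquad u_t\in\Gamma\mathcal U,
$$
and no terminal constraint. A causal controller $u_t=\pi_t(x_0,\dots,x_t)$ is *safe* for it from $x_0$ if it robustly meets the state constraints for $t\le N$ and the input constraints for $t<N$. The maps $\pi_t$ are arbitrary. Let $\mathcal R_N^\Gamma$ be the set of $x_0$ that admit a safe controller.

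Clearly $\mathcal E_N\subseteq\mathcal R^1_N\subseteq\mathcal R_N^\Gamma$. The ROA of every robust MPC, adaptive or not, lies in $\mathcal R_N^1$. Any exact ROA, whether defined with static, affine or causal policies, lies between $\mathcal E_N$ and $\mathcal R_N^1$.

A weak guarantee for a design method is the following: when given the $\Gamma$-relaxed data, it is feasible at every easy state of the original data. There are two ways to seek such a guarantee.

(A) Use any method that runs in polynomial time, possibly after offline preprocessing.

(B) Use a convex program, of any size, with the initial state as a parameter.

Section 4 rules out (A), and Section 5 rules out (B).

**Remark 1.** Constraint tightening is not the obstacle. Under a given affine policy, the worst case over $w$ of any state or input coordinate is a sum of absolute values of polynomially many polynomials in $\theta$. Root isolation therefore verifies the policy exactly in polynomial time. The difficulty lies entirely in choosing the policy.

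## 3 Plant Design

### 3.1 Product Systems

Let $\xi=(\xi',\xi'')\in\mathbb R^{k'}\times\mathbb R^{k''}$ and $k=k'+k''$. A *product system* consists of equations
$$
\alpha_j(1,\xi)\,\beta_j(1,\xi)=\gamma_j(1,\xi),\qquad j=1,\dots,n, \tag{2}
$$
where $\alpha_j,\beta_j,\gamma_j$ are rational linear forms on $\mathbb R^{k+1}$ of norm at most one. Coordinates in $\mathbb R^{k+1}$ are numbered from zero. The initial state will carry $\xi'$, and the controller will choose $\xi''$.

### 3.2 The Test Block

Equation $j$ is tested by a block with five states $a_j,b_j,c_j,s_j,h_j$ and two inputs $r_j,v_j$. The block reads a signal $y^j\in\mathbb R^{k+1}$, which is a linear function of other states. Omitting the disturbance, its dynamics are
$$
\begin{aligned}
b_j^+&=(\theta-\theta_j)\,y^j_0-\epsilon\,\alpha_j(y^j), & s_j^+&=\theta b_j,\\
a_j^+&=(\theta-\theta_j)\,\beta_j(y^j)-\epsilon\,\gamma_j(y^j),\qquad & c_j^+&=a_j+r_j,\\
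&& h_j^+&=\theta c_j+v_j .
\end{aligned}\tag{3}
$$
The constants satisfy $|\theta_j|\le\frac12$ and $0<\epsilon\le\frac16$.

The disturbance has half-width $\nu_j$ on $a_j,b_j$ and half-width $\mu_j$ on $s_j,c_j,h_j$, where $0<\mu_j\le\nu_j\le\frac18$. The constraints are
$$
|r_j|\le3\nu_j,\qquad |h_j|\le3\mu_j, \tag{4}
$$
and every other state or input coordinate of the plant is bounded by $3$.

To keep $h_j$ small, the controller must predict $\theta a_j$ accurately. Its only sufficiently accurate measurement is $s_j\approx\theta b_j$. Suppose $y^j=(1,\xi)$. If equation $j$ holds, then $a_j$ is a constant multiple of $b_j$ up to noise, and a linear gain makes the prediction. If it fails, there is a value of $\theta$ at which $b_j$ vanishes and $a_j$ does not. At that value the measurement reveals nothing.

### 3.3 The Signal Path

All blocks share one parameter, so no block may reveal what another needs to hide. We run the blocks one after another at increasing precision.

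Fix an integer $\Gamma\ge1$ and a rational $\delta\in(0,1]$. Add states $z^0,\dots,z^{2n-1}\in\mathbb R^{k+1}$ and an input $q\in\mathbb R^{k''}$, with
$$
(z^0)^+=0,\qquad (z^1)^+=z^0+(0,0,q),\qquad (z^{l+1})^+=z^l\quad(l\ge1). \tag{5}
$$
The disturbance has half-width $\omega$ on these states. Set
$$
\begin{gathered}
y^j=z^{2j-1},\qquad \theta_j=0,\qquad \epsilon=\frac1{6\Gamma^2},\qquad \eta=\frac{\delta}{72\Gamma^5},\\
\nu_j=\eta^j,\qquad \mu_j=\eta^{j+1},\qquad \omega=\frac{\nu_n}{4(2n+1)} .
\end{gathered}\tag{6}
$$
Let $\iota(\xi')$ be the state with $z^0=(1,\xi',0)$ and all other coordinates zero.

### 3.4 Terminal Ingredients

The gain $K_0$ is given by $q=0$, $r_j=-a_j$ and $v_j=0$. The box $\mathcal X_f$ is
$$
\|z^l\|\le(l+2)\omega,\quad |a_j|,|b_j|\le2\nu_j,\quad |s_j|\le3\nu_j,\quad |c_j|\le\mu_j,\quad |h_j|\le3\mu_j. \tag{7}
$$

### 3.5 The Embedding

**Theorem 1.** *The instance (3)–(7) is regular and has $d=n(2k+7)$ states. It is computable in time polynomial in the bit lengths of the product system, $\Gamma$ and $\delta$. With $N=2n+2$, the following hold.*

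*(a) If $\xi\in[-1,1]^k$ solves (2), then $\iota(\xi')\in\mathcal E_N$.*

*(b) Suppose a causal controller is safe for the $\Gamma$-relaxed problem from $\iota(\xi')$, and let $\xi''$ be its input $q$ at time zero. Then $\|\xi\|\le3\Gamma$, and every equation in (2) holds with error at most $\delta$.*

*Proof.* See Appendix A.2.

The disturbance bounds in (6) are exponentially small in $n$. A larger plant avoids this by separating the blocks along the parameter interval instead of in time.

**Theorem 2.** *There is also a regular instance, with a horizon $N$ and a map $\iota$, that satisfies (a) and (b) and is well scaled. Namely, its dimensions, its horizon, its construction time, and all numerators and denominators in its data are bounded by a polynomial in $n$, $k$, $\Gamma$, and the numerators and denominators of $\delta$ and of the coefficients in (2).*

*Proof.* See Appendix A.3.

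## 4 Complexity of Robust Constraint Satisfaction

### 4.1 Hardness

**Theorem 3.** *For regular instances with rational data and $N$ in unary, it is NP-hard to distinguish $x_0\in\mathcal E_N$ from $x_0\notin\mathcal R_N^\Gamma$. This holds in each of two regimes:*

*(i) $\Gamma=2^{(d+m+N)^C}$, for any fixed positive integer $C$;*

*(ii) $\Gamma\ge d^{c}$, for an absolute constant $c>0$, with all numerators and denominators bounded by a polynomial in $d$.*

*In both reductions, the instance and the horizon depend only on the number of Boolean variables. The formula enters through $x_0$.*

**Corollary 1.** *Let $\Gamma$ be as in either regime. Unless P = NP, no polynomial-time algorithm returns, for every regular instance and every $x_0\in\mathcal E_N$, the first input of a controller that is safe for the $\Gamma$-relaxed problem. Unless NP ⊆ P/poly, this remains true after arbitrary offline processing of the instance into a table of polynomial size.*

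*Proof of both statements.* See Appendix A.4.

The algorithm in Corollary 1 may be nonconvex or adaptive, and it need not certify its own safety.

### 4.2 Each Ingredient Is Needed

The next proposition shows that the difficulty disappears if the mismatch is small relative to the disturbance, if the disturbance is absent, or if the parameter may vary. Part (i) is the usual net-additive argument. Part (iii) uses multiplicative noise as a surrogate for uncertainty, as in [21].

**Proposition 1.**

*(i) If $\Delta\mathcal X\subseteq\varrho\mathbb W$ and $\Gamma\ge1+\varrho$, then at every $x_0\in\mathcal E_N$ a linear program of polynomial size yields a safe controller for the $\Gamma$-relaxed problem.*

*(ii) If $\mathbb W=\{0\}$, then a semidefinite program of polynomial size decides whether some affine policy $u_t=\bar u_t+\sum_{s\le t}K_{t,s}x_s$ satisfies the constraints strictly from a given $x_0$ over $N$ steps.*

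*(iii) Suppose $\theta$ may change at every step, in both the original and the relaxed problem, and $\Gamma\ge3\sqrt{(N+1)(d+m)}$. Then a polynomial-time algorithm either proves that no causal controller is safe from $x_0$ for the original problem, or returns a linear feedback that is safe for the $\Gamma$-relaxed problem.*

*Proof.* See Appendix A.5.

Time invariance enlarges the set of safe states. However, the time-varying optimum can be approximated within a polynomial factor, while the constant-parameter optimum cannot unless P = NP.

## 5 The ROA and Its Inner Approximations

**Theorem 4.** *Let $S\subseteq[-1,1]^{k'}$ be nonempty and compact, let $\rho>0$, and let $\Gamma\ge1$. There are a regular instance, a horizon $N$ and an injective affine map $\iota$ such that*
$$
S\ \subseteq\ \iota^{-1}(\mathcal E_N)\ \subseteq\ \iota^{-1}(\mathcal R_N^\Gamma)\ \subseteq\ \{\xi':\operatorname{dist}(\xi',S)\le\rho\}.
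$$

*Proof.* See Appendix A.6.

The same shape thus appears for every policy class from static gains to causal controllers, and it survives the relaxation.

**Corollary 2.** *For every $n$ and $\Gamma$, there is a regular instance with $d=n(2n+7)$ and $N=2n+2$ that has $2^n$ easy states, no two of which lie in a common convex subset of $\mathcal R_N^\Gamma$.*

*Proof.* Apply Theorem 1 to the equations $\xi_i\xi_i=\xi_i$, with $k'=n$, $k''=0$, $\delta=1/5$ and $\Gamma$ rounded up. Every point of $\iota(\{0,1\}^n)$ is easy. The midpoint of two such points has some $\xi_i=1/2$, where the error is $1/4>\delta$. ∎

Consider any robust MPC whose constraints are jointly convex in the initial state and the decision variables, such as that of [1]. Even when given the relaxed data, it is feasible at no more than one of these $2^n$ states. Covering all of them takes at least $2^n$ convex programs, or at least $n$ binary variables.

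## 6 Example

Take the single equation $\xi\cdot\xi=1$, with $k'=1$, $k''=0$, $\Gamma=1$ and $\delta=1/2$. The plant has nine states and two inputs, and $N=4$. Its constants are
$$
\epsilon=\tfrac16,\qquad \nu_1=\tfrac1{144},\qquad \mu_1=\tfrac1{20736},\qquad \omega=\tfrac1{1728}.
$$

From $\iota(\pm1)$, the static feedback $r_1=\pm b_1-a_1$, $v_1=\mp s_1$ satisfies the constraints forever.

Now start from the midpoint $\iota(0)$. Under suitable disturbances, the parameters $\theta=\pm1/432$ produce identical states up to time 3, with $|c_1(3)|\ge\frac16-\frac1{48}=\frac7{48}$. Whatever input is applied at time 3, one of the two parameters gives $|h_1(4)|\ge7\mu_1$. This violates (4), so no causal controller is safe from the midpoint.

## 7 Conclusions

One constant unknown parameter, combined with an additive disturbance, is enough for slices of the exact ROA to approximate any compact set. It also rules out any conservatism guarantee of size $2^{\mathrm{poly}}$ for polynomial-time robust MPC, unless P = NP.

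These are worst-case results. The plants are constructed, their dimension grows, and their mismatch is large relative to the disturbance in some coordinates. The results do not cover fixed state dimension or probabilistic constraint satisfaction. They show that a general guarantee requires a restricted class of plants or a different benchmark, such as the time-varying optimum.

## A Appendix

### A.1 Properties of the Test Block

We drop the block index, except on $\theta_j$. We write $w^a,w^b,\dots$ for the disturbance coordinates.

**Lemma 1.** *If $\|y\|\le\nu/4$, then the block's part of (7) is robustly invariant under $r=-a$, $v=0$, and the constraints hold on it.*

*Proof.* We have $|a^+|,|b^+|\le(\frac32+\frac16)\frac\nu4+\nu\le2\nu$. Also $|s^+|\le2\nu+\mu\le3\nu$, $|c^+|\le\mu$, $|h^+|\le2\mu$ and $|r|\le2\nu$. ∎

**Lemma 2.** *Let $\xi\in[-1,1]^k$ satisfy the block's equation, and let the block start at zero. Suppose*
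$$
y(t)=p_t\,(1,\xi)+e_t,\qquad |p_t|\le1,\qquad\|e_t\|\le\nu/4 .
$$
*Let $|\kappa_t|\le1$, with $\kappa_{t+1}=\beta(1,\xi)$ whenever $p_t\ne0$. Then the feedback*
$$
r(t)=\kappa_tb(t)-a(t),\qquad v(t)=-\kappa_{t-1}s(t) \tag{8}
$$
*satisfies the block's constraints for all time. If also $p_t=0$ for $t\ge T$ and $\kappa_t=0$ for $t>T$, then the block satisfies (7) at all times $t\ge T+2$.*

*Proof.* Write $\kappa=\kappa_{t+1}$ and $y=y(t)$. Then
$$
r(t+1)=(\theta-\theta_j)\big(\kappa y_0-\beta(y)\big)-\epsilon\big(\kappa\alpha(y)-\gamma(y)\big)+\kappa w^b_t-w^a_t .
$$
The linear form in $y$ has norm at most $3+\frac13\le4$. It vanishes at $p_t(1,\xi)$, either because $p_t=0$ or because $\kappa=\beta(1,\xi)$ and the equation holds. Hence $|r(t+1)|\le\nu+2\nu$.

Next, $c(t+1)=\kappa_tb(t)+w^c_t$ and $s(t+1)=\theta b(t)+w^s_t$. Since $\theta$ is constant,
$$
h(t+2)=\theta w^c_t-\kappa_tw^s_t+w^h_{t+1},
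$$
so $|h(t+2)|\le3\mu$. The initial values $r(0)=0$ and $h(1)=w^h_0$ also satisfy (4).

For the remaining coordinates, $|a|,|b|\le\frac53\cdot\frac{33}{32}+\frac18<2$, and therefore $|c|,|s|,|v|<3$.

Under the additional hypothesis, $|a(t)|,|b(t)|\le2\nu$ for $t\ge T+1$. Then $|c(t)|\le\mu$ and $|s(t)|\le3\nu$ for $t\ge T+2$. ∎

**Lemma 3.** *Let a causal controller be safe for the $\Gamma$-relaxed problem over $N\ge T+2$ steps. Let $(x_t,u_t)$ be its trajectory for a parameter $\theta_*$ and zero disturbance. Suppose $\sigma>0$ satisfies*
$$
|\theta_*|+\sigma\le1/\Gamma,\qquad \sigma\Delta x_t\in\mathbb W/\Gamma\quad(0\le t\le T). \tag{9}
$$
*Then, on this trajectory, every block satisfies*
$$
|a(T)|\le3\Gamma\nu+3\Gamma\mu/\sigma .
$$

*Proof.* Consider the two parameters $\theta_*\pm\sigma$, with disturbances $w_t=\mp\sigma\Delta x_t$ for $t\le T$ and $w_t=0$ afterwards. Both scenarios are admissible by (9). By induction and causality, both reproduce $x_0,\dots,x_{T+1}$ and $u_0,\dots,u_{T+1}$. They give
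$$
h(T+2)=(\theta_*\pm\sigma)\,c(T+1)+v(T+1).
$$
Both values have modulus at most $3\Gamma\mu$, so $\sigma|c(T+1)|\le3\Gamma\mu$. Finally, $a(T)=c(T+1)-r(T)$ and $|r(T)|\le3\Gamma\nu$. ∎

### A.2 Proof of Theorem 1

The dimension and the construction time are immediate from (3)–(7).

**Regularity.** Order the states as $z^0,\dots,z^{2n-1}$, then all $a_j,b_j$, then all $c_j,s_j$, then all $h_j$. Every closed-loop matrix used below is strictly lower triangular in this order, and hence nilpotent.

Under $q=0$, the bounds $\|z^l\|\le(l+2)\omega$ are robustly invariant. They imply $\|y^j\|\le(2n+1)\omega\le\nu_j/4$. Lemma 1 now gives regularity.

**Part (a).** Apply $q(t)=\xi''z^0_0(t)$, so that $\|q(t)\|\le1$. For $l\ge1$, induction on $l$ gives
$$
z^l(t)=\mathbf 1_{\{t=l\}}\,(1,\xi)+e,\qquad\|e\|\le(l+2)\omega . \tag{10}
$$
Thus Lemma 2 applies to block $j$, with $p_t=\mathbf 1_{\{t=2j-1\}}$. The constant choice $\kappa_t=\beta_j(1,\xi)$ in (8) gives a static gain that satisfies all constraints forever.

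For the second condition in Definition 2, keep $q(0)=\xi''z_0^0(0)$ and set $q(t)=0$ for $t>0$. Then (10) still holds. In block $j$, take $\kappa_{2j}=\beta_j(1,\xi)$ and $\kappa_t=0$ otherwise. Lemma 2 with $T=2j$, together with (10), shows that the constraints hold and that $x_N\in\mathcal X_f$.

**Part (b).** The relaxed constraints on $x_0$ and $u_0$ give $\|(1,\xi)\|\le3\Gamma$. The vector $\xi$ does not depend on $\theta$, because $q(0)$ is chosen before any transition is observed.

Fix $j$ and put
$$
T=2j,\qquad\theta_*=\epsilon\,\alpha_j(1,\xi),\qquad\sigma=\frac{\nu_j}{3\Gamma^2}.
$$
Both $|\theta_*|$ and $\sigma$ are at most $1/(2\Gamma)$.

Consider the trajectory for $\theta_*$ and zero disturbance. It satisfies the relaxed constraints. Whatever later inputs are applied, $z^l(t)=0$ for $t<l$, and $z^l(l)=(1,\xi)$ for $l\ge1$. Consequently $a_i(t)=b_i(t)=0$ for $t<2i$, and
$$
b_j(T)=0,\qquad a_j(T)=\epsilon\,(\alpha_j\beta_j-\gamma_j)(1,\xi). \tag{11}
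$$

We verify (9). The only nonzero rows of $\Delta x_t$ are those of $b_i,a_i,s_i,h_i$. They equal $y^i_0$, $\beta_i(y^i)$, $b_i$ and $c_i$, respectively, and each has modulus at most $3\Gamma$. For $t\le T$ there are four cases.

1. *Rows $a_i,b_i$ with $i\le j$, and rows $s_i,h_i$ with $i<j$.* Their disturbance half-widths are at least $\nu_j$, and $3\Gamma\sigma=\nu_j/\Gamma$.
2. *Rows $a_i,b_i$ with $i>j$.* These vanish, since $y^i(t)=0$ for $t<2i-1$, and $T<2i-1$.
3. *Rows $s_i$ with $i\ge j$.* These vanish, since $b_i(t)=0$ for $t<2i$, and $b_j(T)=0$.
4. *Rows $h_i$ with $i\ge j$.* Here $c_i(0)=0$ and $c_i(t)=r_i(t-1)$ for $1\le t\le T$. Therefore
$$
\sigma|c_i(t)|\le 3\Gamma\sigma\nu_i=\nu_j\nu_i/\Gamma\le\eta\nu_i/\Gamma=\mu_i/\Gamma .
$$

Lemma 3 gives
$$
|a_j(T)|\le3\Gamma\eta+9\Gamma^3\eta\le12\Gamma^3\eta=\epsilon\delta .
$$
By (11), equation $j$ holds with error at most $\delta$. ∎

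### A.3 Proof of Theorem 2

**Construction.** Put
$$
g=\frac1{4n\Gamma},\qquad \theta_j=\frac{2j-n-1}{2n\Gamma},\qquad \epsilon=\frac g{3\Gamma},\qquad \nu=\frac{\epsilon\delta}{24\Gamma^3},
$$
$$
L=2g^{-2}\lceil\log_2(2/\nu)\rceil,\qquad \omega=\frac{\nu}{4(L+2)^2},\qquad\mu=\nu\omega .
$$
All blocks use $\nu_j=\nu$ and $\mu_j=\mu$. The intervals $I_j=(\theta_j-2g,\theta_j+2g)$ are disjoint.

Keep $z^0$ and $z^1$ from (5). Replace the rest of the delay line by nodes $z^{l,i}\in\mathbb R^{k+1}$, for $1\le l\le L+1$ and $0\le i<l$. Here $z^{1,0}=z^1$ and
$$
(z^{l+1,i})^+=\frac{1+\theta}2\,z^{l,i-1}+\frac{1-\theta}2\,z^{l,i},
$$
where absent nodes are read as zero. Each node has disturbance half-width $\omega$, constraint half-width $3$, and terminal half-width $(l+2)\omega$. Block $j$ reads
$$
y^j=\sum_{i:\ 2i/L-1\in I_j}z^{L+1,i}.
$$
Set $T=L+2$ and $N=T+2$. The gain $K_0$ and the map $\iota$ are defined as before. All sizes and data are polynomially bounded as claimed.

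Without disturbances, $y^j(L+1)=p_j(\theta)\,z^1(1)$. Here $p_j(\theta)$ is the probability that the average of $L$ independent $\pm1$ variables with mean $\theta$ lies in $I_j$.

**Regularity and part (a).** The weights entering each node are nonnegative and sum to at most one. The terminal bounds on the nodes are therefore robustly invariant under $q=0$. Under either choice of $q$ in Appendix A.2, the disturbance contributes at most $(l+2)\omega$ to a node in layer $l$. In both situations the resulting bound on $y^j$ is $(L+1)(L+3)\omega\le\nu/4$.

Lemma 1 gives regularity. Lemma 2, with $p_t=p_j(\theta)\mathbf 1_{\{t=L+1\}}$, gives the two feedbacks exactly as in Appendix A.2. The time-varying one now uses $\kappa_T=\beta_j(1,\xi)$ in every block $j$.

**Part (b).** Again $\|(1,\xi)\|\le3\Gamma$. Fix $j$ and put
$$
\theta_*=\theta_j+\epsilon\,\alpha_j(1,\xi),\qquad\sigma=\frac\omega{3\Gamma^2}.
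$$
Then $|\theta_*-\theta_j|\le g$ and $|\theta_*|+\sigma\le1/\Gamma$.

By Hoeffding's inequality, the average above differs from $\theta_*$ by at least $g$ with probability at most $2e^{-Lg^2/2}\le\nu$. Hence $p_j(\theta_*)\ge\frac12$, and $p_i(\theta_*)\le\nu$ for $i\ne j$.

On the trajectory for $\theta_*$ and zero disturbance, all $a_i,b_i$ vanish before time $T$. At time $T$,
$$
b_i(T)=p_i(\theta_*)\big(\theta_*-\theta_i-\epsilon\alpha_i(1,\xi)\big).
$$
So $b_j(T)=0$, and $|b_i(T)|\le2\nu$ for $i\ne j$. We check (9) for $t\le T$.

1. The node rows of $\Delta x_t$ have modulus at most $3\Gamma$, and $3\Gamma\sigma=\omega/\Gamma$.
2. Rows $a_i,b_i$ have modulus at most $3\Gamma(L+1)$, and $3\Gamma(L+1)\sigma\le\nu/\Gamma$.
3. Rows $s_i,h_i$ equal $b_i(t)$ and $c_i(t)$, where $c_i(0)=0$ and $c_i(t)=r_i(t-1)$ for $t\ge1$. Both have modulus at most $3\Gamma\nu$, and $3\Gamma\nu\sigma=\mu/\Gamma$.

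Lemma 3 gives $|a_j(T)|\le12\Gamma^3\nu=\epsilon\delta/2$. Since
$$
a_j(T)=p_j(\theta_*)\,\epsilon\,(\alpha_j\beta_j-\gamma_j)(1,\xi),
$$
the error in equation $j$ is at most $\delta$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

Positive one-in-three satisfiability is NP-complete [22]. Its input is a collection of triples from $n_0$ Boolean variables. The question is whether some assignment makes exactly one entry of every triple true.

Use variables $\xi''_1,\dots,\xi''_{n_0}$, and one variable $\xi'_\tau$ for each of the $n_0^3$ possible triples $\tau=(i_1,i_2,i_3)$. The product system is
$$
\xi''_i\,\xi''_i=\xi''_i,\qquad
\xi'_\tau\cdot\tfrac14\big(\xi''_{i_1}+\xi''_{i_2}+\xi''_{i_3}-1\big)=0 .
$$
It has $n=k=n_0+n_0^3$ and depends only on $n_0$. Encode a formula by the indicator vector $\xi'$ of its triples. Take $x_0=\iota(\xi')$ and $\delta=1/12$.

If the formula is satisfiable, part (a) gives $x_0\in\mathcal E_N$.

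Conversely, suppose a controller is safe for the relaxed problem, and let $\xi''=q(0)$. By part (b), $|\xi''_i(\xi''_i-1)|\le\delta$, so each $\xi_i''$ is within $2\delta$ of $\{0,1\}$. Round each to the nearer value. In every triple of the formula, the rounded sum differs from $1$ by at most $4\delta+6\delta<1$. It therefore equals $1$, and the formula is satisfiable.

For regime (i), use Theorem 1. Its $d,m,N$ do not depend on $\Gamma$, and $\log\Gamma$ is polynomial in $n_0$. For regime (ii), use Theorem 2 with $\Gamma=n$. Then $n\le d\le n^{O(1)}$, and all data are polynomially bounded. This proves Theorem 3.

For Corollary 1, run the supposed algorithm up to its time bound, round its $q(0)$, and test the resulting assignment. The test succeeds exactly when the formula is satisfiable. An offline table depends only on $n_0$, so it is polynomial advice. ∎

### A.5 Proof of Proposition 1

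**Part (i).** At an easy state, an affine policy satisfies the constraints for the known plant $\theta=0$ with disturbance set $\mathbb W$. By [2], a linear program of polynomial size finds such a policy in state feedback form. Apply it in the relaxed problem. By induction, $x_t\in\mathcal X$ and
$$
\theta\Delta x_t+w_t\in\tfrac{1+\varrho}\Gamma\,\mathbb W\subseteq\mathbb W .
$$
The policy is therefore safe.

**Part (ii).** View states and inputs as polynomials in $\theta$, giving the zero polynomial degree $0$. Set $n_0=0$. Let $n_t$ be the largest degree of $x_0,\dots,x_t$ attainable by inputs with $\deg u_s\le n_s$ for $s<t$. The state coefficients are affine in the input coefficients, so linear algebra computes the numbers $n_t\le t$.

By induction, every affine policy generates inputs in the linear space
$$
\mathcal L=\{(u_t)_{t<N}:\deg u_t\le n_t\}.
$$

Outside a proper algebraic subset of $\mathcal L$, we have $\max_{s\le t}\deg x_s=n_t$ for every $t$. This running maximum increases by at most one per step. The constant $1$ and the entries of $x_0,\dots,x_t$ then include a polynomial of each degree from $0$ to $n_t$. They span all polynomials of degree at most $n_t$, so $u_t$ is an affine function of $x_0,\dots,x_t$.

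Affine policies thus generate a dense subset of $\mathcal L$, and strict feasibility over them is equivalent to strict feasibility over $\mathcal L$. Each constraint is nonnegativity of a polynomial of degree at most $N$ on $[-1,1]$. This has an exact semidefinite representation with matrices of order $O(N)$ [23]. Maximizing a common slack decides strict feasibility.

**Part (iii).** Scale $\mathcal X$ and $\mathcal U$ to unit cubes, and put $M=(N+1)(d+m)$. Let the $\theta_t$ be independent random signs, and let the $w_t$ be independent uniformly random vertices of $\mathbb W$. The minimum $J$ of
$$
\mathbb E\Big[\sum_{t\le N}\|x_t\|_2^2+\sum_{t<N}\|u_t\|_2^2\Big]
$$
over causal controllers is attained by linear feedback. It is given by the recursion $P_N=I$, $P_t=F(P_{t+1})$, where
$$
F(P)=I+\Delta^\top P\Delta+\bar A^\top P\bar A-\bar A^\top PB(I+B^\top PB)^{-1}B^\top P\bar A .
$$
If a safe controller exists for the original problem, then $J\le M$.

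To keep bit lengths polynomial, round each iterate upward in the semidefinite order by at most $I/N$. The map $F$ is monotone, $F(P)\succeq I$, and $F(\lambda P)\preceq\lambda F(P)$ for $\lambda\ge1$. The rounded recursion therefore yields linear gains with a certified cost bound $\tilde J\le(1+1/N)^NJ\le3J$. If $\tilde J>3M$, report that no safe controller exists.

Otherwise, let $f$ be any state or input coordinate under these gains. It is multi-affine in the $\theta_t$ and affine in the normalized disturbance coordinates. The corresponding monomials are orthonormal, so the squared coefficients of $f$ sum to at most $3M$. In the relaxed problem, the Cauchy–Schwarz inequality gives
$$
|f|^2\le3M\,(1+\Gamma^{-2})^N(1+Nd\,\Gamma^{-2})\le3M\,e^{1/9}\cdot\tfrac{10}9\le\Gamma^2 .
$$
The gains are therefore safe. ∎

### A.6 Proof of Theorem 4

We may round $\Gamma$ up to an integer. By the Weierstrass theorem, there is a rational polynomial $P$ within $\rho/4$ of the function $\rho/2-\operatorname{dist}(\cdot,S)$ on $[-3\Gamma,3\Gamma]^{k'}$. Thus $P\ge0$ on $S$, and $P<0$ at every point of this cube whose distance from $S$ is at least $\rho$. Rescale $P$ by a positive rational so that the absolute values of its coefficients sum to at most one.

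Introduce an auxiliary variable for each monomial in $\xi'$ of degree between $2$ and $\deg P$. Define it by a product equation, as a coordinate of $\xi'$ times a monomial of lower degree. Then $P$ is a linear form of norm at most one in $1$, $\xi'$ and these variables. Add one more auxiliary variable $\zeta$, with the equation $\zeta\cdot\zeta=P$. The auxiliary variables make up $\xi''$.

Every $\xi'\in S$ extends to a solution in $[-1,1]^k$. Every real solution has $P(\xi')\ge0$. Hence the compact set
$$
\{\xi:\|\xi\|\le3\Gamma,\ \operatorname{dist}(\xi',S)\ge\rho\}
$$
contains no solution. By continuity, there is a rational $\delta\in(0,1]$ such that at each point of this set some equation has error greater than $\delta$.

Apply Theorem 1 with this $\delta$. Part (a) gives the first inclusion, the definitions give the second, and part (b) gives the third. ∎
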